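\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\mathbf{p}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\KL}{KL}

\title{Online Realizable Regression with Two ReLUs\\ Requires Quadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

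\begin{document}
\maketitle

\begin{abstract}
One bounded-norm ReLU in dimension $d$ can be learned online, with constant cumulative squared loss, by an algorithm that stores a single weight vector. Doron-Arad, Mehalel and Mossel showed that any constant number of ReLUs can be learned with loss polylogarithmic in $d$, and asked whether an efficient improper learner can achieve this.

We answer the question when efficiency is measured by memory. Over polynomial horizons $T\ge d^2$, the memory needed for polylogarithmic loss is $\widetilde\Theta(d)$ bits for one ReLU and $\widetilde\Theta(d^2)$ bits for every fixed number $k\ge2$ of ReLUs. Quantitatively, a learner with $S\ge d$ bits incurs loss $\widetilde\Omega((d^2/S)^{1/10})$ on a sum of two ReLUs. This bound is unconditional. It holds for randomized improper learners with unlimited computation, on i.i.d.\ instances with exact labels.

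For deterministic learners we also show that, below $d^{3/2}$ bits, the loss on two ReLUs grows almost linearly in time. It is $\Omega(T(d/S)^3/\log T)$ for all horizons up to $\exp(\Omega(d^3/S^2))$.
\end{abstract}

\section{Introduction}

The classical online algorithms for a single neuron remember very little. They keep one weight vector, update it after each example, and discard the example. On realizable sequences this gives constant cumulative squared loss, both for a linear function \cite{CLW96} and for a ReLU \cite{DMM26}. Larger networks are trained in much the same way, but their known worst-case guarantees come from learners that keep the whole history. In this paper we ask: \emph{how much must an online learner remember in order to learn two neurons at the optimal rate?}

We first recall the model. Let $\cX$ be the Euclidean unit ball of $\R^d$, and let $\cH_{k,d}$ be the class of functions
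\[
h(x)=\clip\Big(\sum_{j=1}^k a_j\relu(w^j\cdot x)\Big),\qquad |a_j|\le1,\quad \|w^j\|_2\le 1,
\]
where $\clip$ truncates to $[-1,1]$. In round $t$ the learner receives $x_t\in\cX$, predicts $\hat y_t$, and then sees $y_t=h^\star(x_t)$ for an unknown $h^\star\in\cH_{k,d}$. Its loss is $\sum_{t\le T}(\hat y_t-y_t)^2$. An \emph{$S$-bit learner} carries at most $S$ bits from one round to the next and is otherwise unrestricted (Definition~\ref{def:learner}).

Building on the online dimension of \cite{AHKKV23}, Doron-Arad, Mehalel and Mossel \cite{DMM26} proved that the minimax loss for $\cH_{k,d}$ is polylogarithmic in $d$ for fixed $k$, uniformly in $T$. Their learner for $k\ge2$ is not efficient. They gave a conditional lower bound for efficient \emph{proper} learners, and asked for either an efficient improper learner or a lower bound that covers improper learners.

We prove such a lower bound for memory, with no complexity assumption, and show that the resulting threshold is tight up to logarithmic factors. Adding a second neuron doubles the number of parameters and squares the memory needed to learn them.

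\subsection{Our Results}

The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides factors polylogarithmic in $k$, $d$ and $T$. Since $\cH_{2,d}\subseteq\cH_{k,d}$, our lower bounds hold for every $k\ge2$. The main result is the following.

\begin{theorem}[Two ReLUs need quadratic memory]\label{thm:main}
There is $c>0$ such that the following holds whenever $d\le S\le cd^2/\log d$. For every randomized $S$-bit learner and every horizon $T$, there are $h^\star\in\cH_{2,d}$ and a distribution on $\cX$ such that, on i.i.d.\ instances,
\[
\E\sum_{t=1}^T(\hat y_t-y_t)^2\ \ge\ c\,\min\Big\{\frac Td,\ \Big(\frac{d^2}{S\log d}\Big)^{1/10}\Big\}.
\]
\end{theorem}

The hard instance hides a random unit vector $w$. The two pre-activations are drawn from one of two level curves of $\relu(z_1)+\relu(z_2)$, in such a way that their mean and covariance do not depend on the label. An error costs only about $1/d$, and an unrestricted learner makes $\widetilde O(d)$ errors. We must therefore show that a learner with small memory extracts polynomially less than one bit about $w$ per example.

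To do so, we cut the stream into blocks and draw $n$ independent \emph{replicas} of $w$ from its posterior given a block. The learner's state is equally informative about every replica. If the replicas are nearly independent when the block is not given, then they must share the $S$ bits of the state, and each receives about $S/n$. We bound their dependence by the difference between a Gaussian log-likelihood ratio and a mutual information. The two matched moments make these quantities cancel to second order.

The next theorem shows that quadratic memory is enough to recover the guarantee of \cite{DMM26}.

\begin{theorem}[Upper bounds]\label{thm:upper}
For $T\ge2$, there is a deterministic learner for $\cH_{k,d}$ with $O(kd^2\log^3(kT))$ bits and loss $O(k^2\log^4(kd))$. For every $S\ge d$, there is a deterministic $S$-bit learner with loss $\widetilde O(k^2(1+Td/S))$.
\end{theorem}

\begin{corollary}[One neuron versus two]\label{cor:threshold}
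Let $d^2\le T\le d^{O(1)}$. The memory that is necessary and sufficient for loss polylogarithmic in $d$ is $\widetilde\Theta(d)$ for a single ReLU $x\mapsto\relu(w\cdot x)$ with $\|w\|_2\le1$, and $\widetilde\Theta(d^2)$ for $\cH_{k,d}$ with any fixed $k\ge2$. This holds for both deterministic and randomized learners.
\end{corollary}

\subsection*{Deterministic Learners}

Theorem~\ref{thm:main} leaves room for a learner with small memory whose loss is polynomial in $d$. For deterministic learners with $d^{3/2-\Omega(1)}$ bits we exclude this as well.

\begin{theorem}[Almost linear loss]\label{thm:det}
There is $c>0$ such that the following holds whenever $S\ge d$ and $2\le T\le\exp(cd^3/S^2)$. For every deterministic $S$-bit learner there is a sequence realizable by $\cH_{2,d}$ on which
\[
\sum_{t=1}^T(\hat y_t-y_t)^2\ \ge\ c\,\Big(\frac dS\Big)^3\frac{T}{\log T}.
\]
\end{theorem}

In particular, $d^{3/2-\eps}$ bits force loss $\exp(\Omega(d^{2\eps}))$ for fixed $\eps\in(0,1/2]$. Together with Theorem~\ref{thm:upper}, this shows that the long-run loss per round in this range is polynomial in $d/S$, up to logarithmic factors. The proof uses a difference of two ReLUs as a gate. The gate yields examples that the learner mispredicts, although each of them eliminates almost none of the candidate networks.

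\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Target} & \textbf{Memory} & \textbf{Learner} & \textbf{Cumulative loss}\\
\midrule
One ReLU & $\widetilde O(d)$ & deterministic & $O(1)$, from \cite{DMM26}\\
$k$ ReLUs & $\widetilde O(kd^2)$ & deterministic & $\widetilde O(k^2)$\\
Two ReLUs & $d^{2-\eps}$ & randomized & $\widetilde\Omega(d^{\eps/10})$, on i.i.d.\ instances\\
Two ReLUs & $d^{3/2-\eps}$ & deterministic & $\widetilde\Omega(T/d^{3/2-3\eps})$\\
\bottomrule
\end{tabular}
\caption{Memory and loss for horizons $d^2\le T\le d^{O(1)}$ and memory at least $d$.}
\end{table}

\subsection{Related Work}

Quadratic memory lower bounds for learning began with Raz's theorem on parities \cite{Raz16} and its extensions \cite{Raz17,GRT18}. Brown, Bun and Smith \cite{BBS22} obtain such bounds at near-optimal sample size for larger classes, such as sparse quadratic classifiers. For noiseless linear regression, subquadratic memory slows convergence to high precision \cite{SSV19,OAI26a,OAI26b}, and prevents a learner from outputting a good fit to the data it has seen \cite{DKS19}. These results cannot give a growing cumulative loss, since gradient descent has loss $O(1)$ on linear targets. Memory--regret tradeoffs for unstructured experts appear in \cite{PR23,WZZ23}.

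Closest to Theorem~\ref{thm:main} are memory bounds for non-Gaussian component analysis. Dudeja and Hsu \cite{DH24} treat signal-to-noise ratios that vanish with $d$, whereas our labels are exact. The recent preprint \cite{MST27} proves that testing with $N$ samples needs $\Omega(d^2/N^{2/m})$ bits, for instances that match $2m-1$ Gaussian moments and satisfy a smoothing condition. For $N\ge d$, this bound is superlinear only when $m>2$, and it is polynomially below $d^2$ for every fixed $m$. A sum of two ReLUs permits only \emph{two} matched moments (see Section~\ref{sec:relu}), and we reach $d^2$ in that case.

We use several known ideas. Hiding a moment-matched law in a random direction is due to \cite{DKS17}, and \cite{BLPR19} use one such law for each label. Reducing memory to communication between blocks is standard \cite{Shamir14,DH24}, and stopping when the posterior density becomes large follows \cite{Raz17}. Conditioning on exact measurements and analyzing the remaining subsphere is also the approach of \cite{OAI26b}. Posterior replicas are a standard device in Bayesian inference. The new step in Theorem~\ref{thm:main} is the cancellation in Lemmas~\ref{lem:proj} and~\ref{lem:block}. The matrix packing behind Theorem~\ref{thm:det} is related to the Grassmannian packing of \cite{DKS19}. Theorem~\ref{thm:upper} adapts the fat-shattering learner of \cite{RST15} and its multiscale form in \cite{DG22}.

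\subsection{Discussion}

\paragraph{Overparameterization.}
Theorem~\ref{thm:main} applies to online gradient methods with any architecture, initialization and optimizer. The memory consists of the trainable parameters, the optimizer state and any replay buffer. For example, consider online gradient descent on a one-hidden-layer student with polylogarithmic precision. It needs width $\widetilde\Omega(d)$ to achieve polylogarithmic loss against a teacher of width two.

\paragraph{Limitations.}
We determine the memory threshold for polylogarithmic loss, but not the exact loss below it. We do not expect the exponent $1/10$ to be optimal. Between $d^{3/2}$ and $d^2$ bits, our lower bound for two ReLUs is only polynomial, even for deterministic learners. We do not address running time, and the learner of Theorem~\ref{thm:upper} uses unrestricted computation within a round.

\paragraph{Organization.}
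Section~\ref{sec:prel} defines the model. Section~\ref{sec:info} proves the information bound, and Section~\ref{sec:relu} derives Theorem~\ref{thm:main} from it. Section~\ref{sec:det} proves Theorem~\ref{thm:det}. Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper} and Corollary~\ref{cor:threshold}.

\section{Preliminaries}\label{sec:prel}

\begin{definition}[$S$-bit learner]\label{def:learner}
A deterministic $S$-bit learner consists of an initial state $s_0\in\{0,1\}^S$ and arbitrary Borel maps $f_t,g_t$. In round $t$ it predicts $\hat y_t=f_t(s_{t-1},x_t)$ and moves to the state $s_t=g_t(s_{t-1},x_t,y_t)\in\{0,1\}^S$. A randomized $S$-bit learner draws a deterministic one at random before the first round. The random choice is not charged to its memory.
\end{definition}

Dimensions are at least $2$ and logarithms are natural. Vector norms are Euclidean, and $\Pi_U$ is the orthogonal projection onto $U$. We write $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy. Inside $\KL$, a random variable stands for its law. The standard Gaussian measure, in any dimension, is denoted by $\gamma$. The constants $c,C>0$ may change from line to line.

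Let $\theta$ be uniform on the unit sphere of a space of dimension $D'\ge20$, and let $\dim U=j$. Then $\|\Pi_U\theta\|^2$ has law $\mathrm{Beta}(j/2,(D'-j)/2)$, which gives the standard estimates
\begin{equation}\label{eq:sphere}
\Pr\Big[\|\Pi_U\theta\|^2>\frac{C(j+u)}{D'}\Big]\le e^{-u}\quad(u\ge0),
\qquad
\E\dist(\theta,U)^{-4}\le C\quad(j\le D'/2).
\end{equation}

\section{An Information Bound for Learners with Small Memory}\label{sec:info}

Call a law on $\R^2$ \emph{$R$-standard} if it has mean zero and identity covariance and is supported in the disc of radius $R$. Fix two such laws $\nu_0,\nu_1$, and let $\mu$ be the uniform measure on the unit sphere of $\R^D$. Draw $w\sim\mu$. In each round, independently draw a uniform bit $b_t$, a vector $p_t\sim\nu_{b_t}$, and a standard Gaussian matrix $Z_t\in\R^{2\times D}$. Set
\begin{equation}\label{eq:model}
X_t=p_tw^\top+Z_t(I_D-ww^\top),\qquad\text{so that}\qquad X_tw=p_t.
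\end{equation}
The learner sees $X_t$, guesses $b_t$, and then sees $b_t$. In this section, constants depend only on $R$.

\begin{theorem}\label{thm:hidden}
There is $c>0$ such that, if $D\le S\le cD^2/\log D$ and $t\le cD\big(D^2/(S\log D)\big)^{1/10}$, then every $S$-bit learner errs in round $t$ with probability at least $1/8$.
\end{theorem}

\paragraph{Two reductions.}
It suffices to prove the theorem when $\nu_0,\nu_1$ have bounded densities, with constants that do not depend on the bound. To see this, replace $p_t$ by $\sqrt{1-\eta^2}\,p_t+\eta z_t$, where $z_t$ is uniform on $[-\sqrt3,\sqrt3]^2$. The new laws are $(R+3)$-standard and have bounded densities.

Up to round $t$, a deterministic learner is described by finitely many maps from $\R^{2\times D}$ to probability simplices, one for each choice of round, state and label. By the theorems of Lusin and Tietze, they agree with continuous such maps outside a set of probability $\eps$ under the original law of $X_1$. The continuous maps define a randomized $S$-bit learner whose error probability differs from the original by at most $t\eps$. This error probability is continuous in $\eta$. Letting $\eta\to0$ and then $\eps\to0$ proves the claim.

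The input distribution is fixed, so we may also assume that the learner is deterministic.

\paragraph{Parameters.} Set
\begin{equation}\label{eq:params}
\rho=\frac{\sqrt{S\log D}}{D},\qquad K=\lceil\rho^{2/5}D\rceil,\qquad \delta=\frac KD,\qquad n=\Big\lceil\sqrt{S/\log D}\Big\rceil.
\end{equation}
Here $K$ is the block length and $n$ is the number of replicas. We have $n\le K$ and $\delta\ge D^{-1/5}$. By decreasing $c$ in the theorem, we may assume that $\rho$ and $\delta$ are below any given constant and that $D$ is large.

\subsection{One block of examples}

Call a law $P$ on the sphere \emph{spread} if $P\le2e^K\mu$. Throughout this subsection, $w$ is drawn from a spread law $P$, and the labels $b_1,\dots,b_K$ are fixed. Let $N=2K$, and stack the examples into $X\in\R^{N\times D}$ and $p=Xw\in\R^N$. The vector $p$ is independent of $w$ and has law $\nu=\bigotimes_t\nu_{b_t}$. With the bounded function $\phi=d\nu/d\gamma$, the joint law of $(w,X)$ is
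\begin{equation}\label{eq:joint}
\phi(Xw)\,P(dw)\,\gamma(dX).
\end{equation}

We first show that the posterior stays diffuse even if the values $p_t$ are revealed. For a law $Q$ on the sphere and a sufficiently large constant $C_0$, define
\[
\alpha(Q)=\E_{w,w'\sim Q}(w\cdot w')^2,\qquad
\beta(Q)=\sup_{\dim U\le K}\E_{w\sim Q}\big[\dist(w,U)^{-2}\,\mathbf 1\{\|\Pi_Uw\|^2>C_0\delta\}\big],
\]
where $w,w'$ are independent. We may assume $C_0\delta\le1/36$.

\begin{lemma}[The posterior is diffuse]\label{lem:diffuse}
Let $A\subseteq[K]$, and let $Q$ be the law of $w$ given $(X_t,p_t)_{t\in A}$. Then $\E\alpha(Q)\le C\delta^2$ and $\E\beta(Q)\le e^{-K}$.
\end{lemma}

\begin{proof}
In this proof, $X$ and $p$ contain only the $N'=2|A|$ rows belonging to $A$. Suppose first that the prior is $\mu$. The likelihood in \eqref{eq:joint} is constant on $\{w:Xw=p\}$. Hence the posterior $Q_0$ is the law of $v+r\theta$, where
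\[
v=X^\top(XX^\top)^{-1}p,\qquad r^2=1-\|v\|^2,
\]
and $\theta$ is uniform on the unit sphere of $\ker X$.

For every fixed $w$ we have $XX^\top=pp^\top+\Omega$, where $\Omega$ is a Wishart matrix with $D-1$ degrees of freedom, independent of $p$. Put $a=p^\top\Omega^{-1}p$. Then $\|v\|^2=a/(1+a)$ and $r^{-2}=1+a$, and $a$ has the law of $\|p\|^2/\chi^2_{D-N'}$. Since $\|p\|^2\le R^2K$, under any prior
\begin{equation}\label{eq:center}
\E r^{-4}\le C,\qquad \Pr[\|v\|^2>C\delta]\le e^{-cD}.
\end{equation}
For a subspace $U$, let $U'$ be its projection onto $\ker X$. Then
\begin{equation}\label{eq:compare}
\|\Pi_Uw\|\le\|v\|+\|\Pi_{U'}\theta\|,\qquad \dist(w,U)\ge r\dist(\theta,U').
\end{equation}
By \eqref{eq:sphere} and Cauchy--Schwarz, for large $C_0$ we get $\beta(Q_0)\le Cr^{-2}(e^{-3K}+\mathbf 1\{\|v\|^2>C\delta\})$. By \eqref{eq:center}, the expectation of this bound is at most $e^{-2K}/2$.

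Now let the prior be $P=f\mu$. Then $Q=(f/\bar f)Q_0$, where $\bar f=\E_{Q_0}f$ is also the density of $(X,p)$ under the prior $P$ relative to the prior $\mu$. Thus $\E_P\beta(Q)\le2e^K\E_\mu\beta(Q_0)\le e^{-K}$.

Also $\Pr_P[\bar f<e^{-K}]\le e^{-K}$. So, with probability at least $1-2e^{-K}$, we have both $Q\le2e^{2K}Q_0$ and $\|v\|^2\le C\delta$. In that case, \eqref{eq:sphere} and \eqref{eq:compare} give $\E_Q\|\Pi_Uw\|^2\le C(K+j)/D$ for every $U$ of dimension $j$. The $j$th largest eigenvalue of $\E_Qww^\top$ is therefore at most $C(\delta/j+1/D)$. The sum of the squared eigenvalues is $\alpha(Q)$, so $\alpha(Q)\le C(\delta^2+1/D)\le C\delta^2$. On the remaining event, use $\alpha(Q)\le1$.
\end{proof}

The next lemma says that the block reveals little about any one $p_t$. We write $p_{-t}=(p_s)_{s\ne t}$.

\begin{lemma}[One example]\label{lem:one}
For every $t\le K$:
\begin{itemize}
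\item[(a)] $\E\,\big\|\E[p_t\mid X,p_{-t}]\big\|^3\le C\delta^{3/2}$.
\item[(b)] The law of $X_t$ given $(X_{<t},p_{<t})$ has expected total variation distance at most $C\delta^{1/2}$ from $\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q$ be a law on the sphere with $\beta(Q)\le1$, and let $\|z\|\le R$. We claim that, when $w\sim Q$, the law of $X_t$ given $p_t=z$ has a density $f_z$ relative to $\gamma$, and that
\begin{equation}\label{eq:L4}
\int(f_z-1)^4\,d\gamma\le C(\alpha(Q)+\beta(Q)).
\end{equation}

First let $p_t$ be uniform on a small disc around $z$, and let $\phi'$ be its density relative to $\gamma$. The density of $X_t$ is then $f(Y)=\E_{w\sim Q}\phi'(Yw)$. Let $G$ be the Gram matrix of independent $w_1,\dots,w_4\sim Q$. Expanding the fourth power gives $\int(f-1)^4d\gamma=\E F(G)$, where
\[
F(G)=\int\prod_{i=1}^4\big(\phi'(Yw_i)-1\big)\gamma(dY)=\sum_{J\subseteq[4]}(-1)^{|J|}\,\E\frac{\varphi_{G_J}(z_J)}{\varphi(z_J)}.
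\]
Here $z_1,\dots,z_4$ are independent and uniform on the disc, $\varphi_{G_J}$ is the density of $N(0,G_J\otimes I_2)$, and $\varphi$ is the standard Gaussian density.

The first expression for $F$ vanishes if some $w_i$ is orthogonal to the other three. This is the case whenever at most one $G_{ij}$ with $i<j$ is nonzero. So $F$, as a function of these six entries, vanishes at the origin together with its gradient. By the second expression, its second derivatives are at most $C$ on the cube $\max_{i<j}|G_{ij}|\le1/6$. Hence $|F(G)|\le C\sum_{i<j}G_{ij}^2$ on the cube, which contributes at most $C\alpha(Q)$.

Everywhere we have $|F(G)|\le C/\det G=C\prod_i\sigma_i^{-2}$, where $\sigma_i=\dist(w_i,\spn w_{<i})$. Outside the cube, $1-\sigma_i^2>1/36\ge C_0\delta$ for some $i$. Integrate out $w_4,w_3,w_2$ in turn. That index contributes a factor of at most $\beta(Q)$, and each other index at most $2+\beta(Q)$. This proves the bound in \eqref{eq:L4} for $f$, uniformly in the radius of the disc. As the radius tends to zero, the laws converge weakly and their densities stay bounded in $L^4(\gamma)$. A weak limit point in $L^4(\gamma)$ is the density $f_z$, and it satisfies \eqref{eq:L4}.

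For (a), let $Q$ be the law of $w$ given $(X_{-t},p_{-t})$, and suppose $\beta(Q)\le1$. Put $\bar f=\int f_z\,\nu_{b_t}(dz)$ and $g=\int|f_z-1|\,\nu_{b_t}(dz)$, so that $\bar f\ge1-g$. Since $\nu_{b_t}$ has mean zero, Bayes' rule shows that $m=\E[p_t\mid X,p_{-t}]$ satisfies $\|m\|\le R\min\{1,g/\bar f\}$. Considering $g\le1/2$ and $g>1/2$ separately gives $\|m\|^3\bar f\le4R^3g^3$. Hence
\[
\E\big[\|m\|^3\mid X_{-t},p_{-t}\big]\le4R^3\int g^3\,d\gamma\le C(\alpha(Q)+\beta(Q))^{3/4}.
\]
The resulting bound is trivial if $\beta(Q)>1$. Now apply Jensen's inequality and Lemma~\ref{lem:diffuse}.

For (b), let $Q$ be the law of $w$ given $(X_{<t},p_{<t})$. In the same way, the distance is at most $C(\alpha(Q)+\beta(Q))^{1/4}$, whose expectation is at most $C\delta^{1/2}$.
\end{proof}

We next show that finding a subspace that captures energy $E$ of $p$ costs about $E/2$ units of information. The exact coefficient $1/2$ is what makes the later cancellation possible.

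\begin{lemma}[Energy costs information]\label{lem:proj}
Let $V$ be conditionally independent of $p$ given $X$. Let $\Pi$ be an orthogonal projection of $\R^N$, of rank at most $n$, that is determined by $V$. Then
\[
\E\|\Pi p\|^2\le C(K\delta+n\log D),\qquad
\tfrac12\E\|\Pi p\|^2\le I(p;V)+C(K\delta^{3/2}+n\log D).
\]
\end{lemma}

\begin{proof}
Let $L$ list the coordinates of $\Pi p$, rounded to integers, in an orthonormal basis of the range of $\Pi$ determined by $V$. Then $H(L)\le Cn\log D$. The pair $(V,L)$ determines a vector $\hat p$ with $\|p-\hat p\|^2\le\|p\|^2-\|\Pi p\|^2+n$. Put $m_t=\E[p_t\mid V,L,p_{<t}]$. Conditional expectation minimizes squared error, so
\begin{equation}\label{eq:energy}
\E\|\Pi p\|^2\le n+\E\big\|\E[p\mid V,L]\big\|^2\le n+\sum_t\E\|m_t\|^2.
\end{equation}

Let $m_t'=\E[p_t\mid X,V,L,p_{<t}]$ and $m_t''=\E[p_t\mid X,V,p_{<t}]=\E[p_t\mid X,p_{<t}]$. Pinsker's inequality and the chain rule give
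\[
\sum_t\E\|m'_t-m''_t\|^2\le2R^2\sum_tI(p_t;L\mid X,V,p_{<t})\le2R^2H(L).
\]
By Jensen's inequality and Lemma~\ref{lem:one}(a), $\E\|m_t''\|^3\le C\delta^{3/2}$. All these vectors have norm at most $R$, and $m_t$ is a conditional expectation of $m_t'$. Therefore
\begin{equation}\label{eq:moments}
\sum_t\E\|m_t\|^j\le\sum_t\E\|m'_t\|^j\le C(K\delta^{j/2}+n\log D),\qquad j=2,3.
\end{equation}
The case $j=2$ and \eqref{eq:energy} prove the first claim.

Since $\nu_b$ is $R$-standard, $\log\E_{z\sim\nu_b}e^{m\cdot z}\le\frac12\|m\|^2+C\|m\|^3$ for $\|m\|\le R$. By the variational formula for relative entropy, every law $\pi$ on the disc with mean $m$ thus satisfies $\KL(\pi\|\nu_b)\ge\frac12\|m\|^2-C\|m\|^3$. Apply this to the law of $p_t$ given $(V,L,p_{<t})$ and sum over $t$. As the $p_t$ are independent,
\[
\tfrac12\sum_t\E\|m_t\|^2-C\sum_t\E\|m_t\|^3\le I(p;V,L)\le I(p;V)+H(L).
\]
The second claim follows from \eqref{eq:energy} and the case $j=3$ of \eqref{eq:moments}.
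\end{proof}

\begin{lemma}[Information in one block]\label{lem:block}
Every function $s=s(X)\in\{0,1\}^S$ satisfies
\[
I(w;s)\le \frac Sn+C(K\delta^{3/2}+n\log D)\le C\rho D.
\]
\end{lemma}

\begin{proof}
Given $X$, draw $w_1,\dots,w_n$ independently from the posterior of $w$. Let $W$ be the matrix with these columns, and write $p^i=Xw_i$ and $\bp=XW$. Each pair $(w_i,X)$ has the law \eqref{eq:joint}. Relative entropy with respect to a product measure is superadditive, so
\begin{equation}\label{eq:share}
n\,I(w;s)=\sum_iI(w_i;s)\le I(W;s)+\KL(W\|P^n)\le S+\KL(W\|P^n).
\end{equation}
It remains to bound the last term.

\paragraph{Step 1 (passing from $W$ to $\bp$).}
Let $\sigma_i=\dist(w_i,\spn w_{<i})$ and $\eps_i=1-\sigma_i^2$. The law of $w_i$ given $(X,p^i,w_{<i})$ is the posterior of Lemma~\ref{lem:diffuse} with $A=[K]$. Hence
\begin{equation}\label{eq:bad}
\E\big[\sigma_i^{-2}\mathbf 1\{\eps_i>C_0\delta\}\big]\le e^{-K}.
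\end{equation}
In particular, $W$ has rank $n$ almost surely. Let $\gamma_W$ be the law of $ZW$ for a standard Gaussian $Z\in\R^{N\times D}$, and put $\Lambda=\log\frac{d\gamma_W}{d\gamma}(\bp)$. Step 2 will show that the positive part of $\Lambda$ is integrable.

Let $\kappa=\KL(\nu\|\gamma)<\infty$ and $\bar\phi(X)=\int\phi(Xw)P(dw)$. The density of $(W,X)$ relative to $P^n\otimes\gamma$ is $\bar\phi(X)^{1-n}\prod_i\phi(p^i)$. We have $\E\log\phi(p^i)=\kappa$ and $\E\log\bar\phi(X)=\KL(X\|\gamma)\ge0$. So the relative entropy of $(W,X)$ is at most $n\kappa$. Data processing under $(W,X)\mapsto(W,\bp)$ now gives
\begin{align*}
n\kappa&\ge\KL(W\|P^n)+\E\KL(\bp\mid W\,\|\,\gamma_W)\\
&=\KL(W\|P^n)+\E\KL(\bp\mid W\,\|\,\gamma)-\E\Lambda\\
&\ge\KL(W\|P^n)+\KL(\bp\|\gamma)-\E\Lambda.
\end{align*}
Each $p^i$ has law $\nu$, so $\KL(\bp\|\gamma)=n\kappa+\sum_iI(p^i;p^{<i})$. The terms $n\kappa$ cancel, leaving
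\begin{equation}\label{eq:cancel}
\KL(W\|P^n)\le\E\Lambda-\sum_{i=1}^nI(p^i;p^{<i}).
\end{equation}

\paragraph{Step 2 (bounding $\Lambda$).}
Under $\gamma_W$, the $i$th column given the earlier ones is Gaussian, with covariance $\sigma_i^2I_N$ and mean in the span of the earlier columns. Let $E_i$ be the squared norm of the projection of $p^i$ onto $\spn p^{<i}$. Then $\Lambda\le\sum_i\Lambda_i$, where
\[
\Lambda_i=-\frac N2\log(1-\eps_i)-\frac{\|p^i\|^2-E_i}{2(1-\eps_i)}+\frac{\|p^i\|^2}{2}.
\]
We always have $\Lambda_i\le CK\sigma_i^{-2}$. By \eqref{eq:bad}, the event $\eps_i>C_0\delta$ contributes at most $C$ to $\E\Lambda_i$. On its complement, use $-\log(1-\eps_i)\le\eps_i+\eps_i^2$ and $1/(1-\eps_i)\ge1+\eps_i$ to get
\[
\Lambda_i\le CK\delta^2+\tfrac12\big|N-\|p^i\|^2\big|+\tfrac12(1+C_0\delta)E_i.
\]
The variable $\|p^i\|^2$ is a sum of $K$ independent bounded terms and has mean $N$. So the middle term has expectation at most $C\sqrt K\le Cn\log D$. Given $X$, the vector $p^i$ is independent of $V=p^{<i}$. We may therefore apply the second claim of Lemma~\ref{lem:proj} to $E_i/2$ and the first to $\delta E_i$. This gives
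\[
\E\Lambda_i\le I(p^i;p^{<i})+C(K\delta^{3/2}+n\log D).
\]
The mutual informations are finite by \eqref{eq:cancel}, and they cancel when this bound is substituted there. Together with \eqref{eq:share}, this proves the first inequality of the lemma. The second follows from \eqref{eq:params}.
\end{proof}

\subsection{Many blocks}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Split the stream into blocks of length $K$, and build a transcript as follows. Before each block, let $f$ be the density of $w$ given the transcript, relative to $\mu$, and append the bit $\mathbf 1\{f(w)>e^K\}$. Stop if the bit is $1$. Also stop if the bit is $0$ and this value had conditional probability less than $1/2$. Otherwise the new posterior is spread, and we append the labels of the block and the learner's state at its end.

The transcript determines the learner's state at the start of a block. The labels of the block are independent of $w$ and of the transcript. Thus, by Lemma~\ref{lem:block}, each block and its bit add at most $C\rho D$ to the information about $w$. The transcript $\cT$ of $J=\lfloor K/(4C\rho D)\rfloor$ blocks therefore satisfies $I(w;\cT)\le K/4$.

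If the transcript stops with bit $1$, its posterior is supported on a set of $\mu$-measure at most $e^{-K}$, and so has relative entropy at least $K$ with respect to $\mu$. Hence this happens with probability at most $1/4$. Wherever the second kind of stop is possible, the first kind is more likely. So the total probability of stopping is at most $1/2$.

Consider a round $t\le JK$. Condition on the transcript at the start of its block, assuming it has not stopped, and on $(b_s,X_s,p_s)$ for the earlier rounds of the block. The learner's state is then fixed and $b_t$ is uniform. By Lemma~\ref{lem:one}(b), the two laws of $X_t$ given $b_t=0$ and $b_t=1$ are at expected total variation distance at most $C\delta^{1/2}\le1/2$. So the learner errs with probability at least $1/4$ given that the transcript has not stopped, and at least $1/8$ overall. Finally, $JK\ge c\rho^{-1/5}D$, which is the range of $t$ in the theorem.
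\end{proof}

\section{Two ReLUs on I.I.D.\ Instances}\label{sec:relu}

Let $\psi(z)=\relu(z_1)+\relu(z_2)$ for $z\in\R^2$.

\begin{lemma}[Level curves with equal moments]\label{lem:levels}
For some $\theta\in(0,1)$, there are finitely supported laws $\pi_0$ on $\{\psi=1\}$ and $\pi_1$ on $\{\psi=1+\theta\}$ with the same mean and the same nonsingular covariance.
\end{lemma}

\begin{proof}
Let $\pi_0$ be uniform on the six points
\[
(1,-1),\quad(1,-2),\quad(1,-3),\quad(-1,1),\quad(-2,1),\quad(\tfrac12,\tfrac12).
\]
They lie on $\{\psi=1\}$ and are not collinear. A polynomial of degree at most two that vanishes at the first three is divisible by $z_1-1$. If it also vanishes at the last three, then its other factor vanishes at three noncollinear points and is zero. Hence the $6\times6$ matrix that evaluates the monomials of degree at most two at these points is invertible.

Multiply the six points by $1+\theta$. For small $\theta$, there are unique weights on the new points that reproduce the moments of $\pi_0$ of degrees $0$, $1$ and $2$. These weights tend to $1/6$ as $\theta\to0$, so for small $\theta>0$ they define a probability law $\pi_1$.
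\end{proof}

A third moment cannot be matched. For $y>0$, the cubic $(y-z_1)(y-z_2)(y-z_1-z_2)$ vanishes on $\{\psi=y\}$ and is positive on $\{\psi<y\}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m$ and $AA^\top$ be the common mean and covariance in Lemma~\ref{lem:levels}. Let $\nu_b$ be the law of $A^{-1}(z-m)$ for $z\sim\pi_b$. These laws are $R$-standard for an absolute constant $R$. In the model \eqref{eq:model} with $D=\lfloor(d-1)/2\rfloor$, we have
\[
\psi(AX_tw+m)=1+\theta b_t.
\]
Form $x_t$ by concatenating the two rows of $X_t$ and the number $1$, dividing by $3\sqrt D$, and padding with a zero if needed. If $\|X_t\|_F^2>8D$, which has probability at most $e^{-cD}$, set $x_t=0$ instead. Then $x_t\in\cX$, and the $x_t$ are i.i.d.\ given $w$.

Let $h_w$ have output weights $1$ and input weights $(A_{i1}w,A_{i2}w,m_i)/L$ for $i=1,2$, padded in the same way. For a large absolute constant $L$, we have $h_w\in\cH_{2,d}$ and
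\[
h_w(x_t)=\frac{1+\theta b_t}{3L\sqrt D}\quad\text{if }x_t\ne0,\qquad h_w(0)=0.
\]
Thus $(x_t,y_t)$ is a function of $(X_t,b_t)$. An $S$-bit regression learner yields an $S$-bit learner for the bits $b_t$, by guessing whichever of the two nonzero labels is nearer to $\hat y_t$. If the guess is wrong and $x_t\ne0$, the squared loss is at least $\theta^2/(36L^2D)$. So every round covered by Theorem~\ref{thm:hidden} has expected loss at least $c/d$. Sum over these rounds up to $T$, and fix a $w$ whose expected loss is at least the average.
\end{proof}

\section{Almost Linear Loss for Deterministic Learners}\label{sec:det}

We now prove Theorem~\ref{thm:det}. For large absolute constants $C_1,C_2$, set
\[
D=\lfloor d/3\rfloor,\qquad q=\lceil C_1S/d\rceil,\qquad m=8q,\qquad B=\lceil C_2q\log T\rceil,\qquad n=Bm.
\]
If the constant $c$ in the theorem is small enough, then $n\le D/4$, $2(n+D)+1\le d$ and $\log T\le S$.

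\subsection{Hidden matrices}

\begin{lemma}[Matrix packing]\label{lem:packing}
There is a set $\cM\subseteq\R^{n\times D}$ of more than $T2^S$ matrices of operator norm at most $12$ such that, for distinct $M,M'\in\cM$, fewer than $q$ singular values of $M-M'$ are below $1/4$.
\end{lemma}

\begin{proof}
A standard Gaussian $G\in\R^{n\times D}$ satisfies $\E\sigma_{\min}(G)\ge\sqrt D-\sqrt n$ and $\E\sigma_{\max}(G)\le\sqrt D+\sqrt n$ \cite{DS01}. Let $g(G)=\min_V\|V^\top G\|_F$, where $V$ ranges over $n\times q$ matrices with orthonormal columns. Then $g(G)^2$ is the sum of the $q$ smallest squared singular values. The function $g$ is $1$-Lipschitz and $\E g\ge\sqrt{qD}/2$. By Gaussian concentration, $G$ has $q$ singular values below $\sqrt D/4$ with probability at most $e^{-qD/32}$.

Draw $\lfloor e^{qD/64}\rfloor$ independent copies of $G/\sqrt D$. With probability at least $1/2$, every pair has the required property. By two applications of Markov's inequality, with probability at least $3/4$ at least half of the copies have norm at most $12$. Keep these. For large $C_1$, their number exceeds $e^{2S}\ge T2^S$.
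\end{proof}

\subsection{A gate made of two ReLUs}

Partition $[n]$ into $B$ groups of size $m$. Let $\xi\in\{0,1\}^n$ have exactly one $1$ in each group, placed uniformly and independently. Define
\[
\chi(\tau,\tau')=\relu(\tau+\tau'+1)-\relu(\tau).
\]
Then $\chi(0,0)=1$. On the other hand, $\chi$ vanishes if $\tau'=-1$, and also if $\tau\le-3$ and $\tau'\le2$. We will arrange that one of these two cases almost always occurs.

We use the reweighting lemma of Cohen et al.\ \cite{CLMMPS15}, in the following form. For every subspace $U\subseteq\R^n$ and every $\eta>0$, there is a diagonal matrix $\Delta$ with entries in $[0,1]$, at most $\dim U/\eta$ of whose diagonal entries differ from $1$, such that every diagonal entry of $\Pi_{\Delta U}$ is at most $\eta$.

\begin{lemma}[A gate orthogonal to any small subspace]\label{lem:gate}
Let $U\subseteq\R^n$ have dimension at most $q$ and contain the all-ones vector. There are $a,a'\in U^\perp$ of norm at most $8m$ such that $\Pr[\chi(a\cdot\xi,a'\cdot\xi)\ne0]<1/T$.
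\end{lemma}

\begin{proof}
Apply the reweighting lemma with $\eta=2q/n$. At most $n/2$ coordinates $j$ have $\Delta_{jj}\ne1$. For a group $b$, let $U_b$ be the projection of $U$ onto the coordinates of $b$. As $\dim U_b\le q$, at most $2q=m/4$ coordinates $j$ in $b$ have $\|\Pi_{U_b}e_j\|^2>1/2$. So some coordinate $j$, in some group $b$, has both $\Delta_{jj}=1$ and $\|\Pi_{U_b}e_j\|^2\le1/2$. Define
\[
a'=-\frac{e_j-\Pi_{U_b}e_j}{1-\|\Pi_{U_b}e_j\|^2},\qquad r=\Delta\,\Pi_{\Delta U}\,e_j,\qquad a=4m(e_j-r).
\]

The vector $a'$ is supported on group $b$ and orthogonal to $U_b$, so $a'\in U^\perp$. It satisfies $a'_j=-1$ and $\|a'\|\le\sqrt2$. For $u\in U$ we have $r\cdot u=(\Delta u)_j=u_j$. Hence $a\in U^\perp$ and $\sum_ir_i=1$. Since $\Pi_{\Delta U}$ is a projection with diagonal entries at most $\eta$, we also have $\|r\|_\infty\le\eta$ and $\|r\|^2\le\eta$. In particular, $\|a\|\le8m$.

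The variable $m\,r\cdot\xi$ has mean $1$ and is a sum of $B$ independent terms. Each term has absolute value at most $m\eta=2q/B$, and their variances sum to at most $m\|r\|^2\le2q/B$. By Bernstein's inequality,
\[
\Pr[m\,r\cdot\xi<3/4]\le e^{-cB/q}<1/T
\]
for large $C_2$. Suppose that $m\,r\cdot\xi\ge3/4$. If $\xi_j=1$, then $a'\cdot\xi=-1$. If $\xi_j=0$, then $a\cdot\xi\le-3$, and $a'\cdot\xi\le\sqrt2$ because it is a single entry of $a'$. In both cases $\chi$ vanishes.
\end{proof}

\subsection{The adversary}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
For $M\in\cM$ and $\xi$ as above, let $w=(\xi,M^\top\xi)$, so that $\|w\|\le13\sqrt B$. Let $h_{M,\xi}$ have output weights $1,-1$ and input weights $\kappa(w,w,1)$ and $\kappa(w,0,0)$, where $\kappa=1/(20\sqrt B)$. Then $h_{M,\xi}\in\cH_{2,d}$. On an instance $x=\kappa'(u,z,u',z',1)$, with $u,u'\in\R^n$, $z,z'\in\R^D$ and $\kappa'=1/(600m)$, its value before clipping is
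\[
\lambda\,\chi\big((u+Mz)\cdot\xi,\ (u'+Mz')\cdot\xi\big),\qquad\text{where }\lambda=\kappa\kappa'.
\]
All vectors are padded with zeros to dimension $d$. Call $x\in\cX$ \emph{$M$-positive} if $h_{M,\xi}(x)=\lambda$ for every $\xi$, and \emph{$M$-null} if $\Pr_\xi[h_{M,\xi}(x)\ne0]<1/T$.

We claim that, for distinct $M,M'\in\cM$, some instance is both $M'$-positive and $M$-null. Let $U$ be spanned by the all-ones vector and the left singular vectors of $M-M'$ with singular value below $1/4$. Then $\dim U\le q$. Take $a,a'$ from Lemma~\ref{lem:gate}. Since they lie in $U^\perp$, there are $z,z'$ of norm at most $32m$ with $(M-M')z=a$ and $(M-M')z'=a'$. The instance
\[
x=\kappa'(-M'z,\ z,\ -M'z',\ z',\ 1)
\]
has norm at most $1$. Its value under $h_{M',\xi}$ is $\lambda\chi(0,0)=\lambda$, and its unclipped value under $h_{M,\xi}$ is $\lambda\chi(a\cdot\xi,a'\cdot\xi)$. This proves the claim.

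Say that a function \emph{fits} $M$ if it exceeds $\lambda/2$ on all $M$-positive instances and is below $\lambda/2$ on all $M$-null instances. By the claim, a function fits at most one member of $\cM$. The learner has at most $T2^S$ prediction functions $f_t(s,\cdot)$. So there is an $M\in\cM$ that none of them fits.

In every round, the adversary can therefore choose an $M$-positive instance with label $\lambda$, or an $M$-null instance with label $0$, on which the learner's error is at least $\lambda/2$. This sequence does not depend on $\xi$. By a union bound over the $T$ rounds, some $h_{M,\xi}$ realizes all of it. The loss is at least $T\lambda^2/4\ge cT/(q^3\log T)$, as required.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AHKKV23} I.~Attias, S.~Hanneke, A.~Kalavasis, A.~Karbasi, and G.~Velegkas. Optimal learners for realizable regression: PAC learning and online learning. In \emph{NeurIPS}, 2023.

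\bibitem{BBS22} G.~Brown, M.~Bun, and A.~Smith. Strong memory lower bounds for learning natural models. In \emph{COLT}, 2022.

\bibitem{BLPR19} S.~Bubeck, Y.~T. Lee, E.~Price, and I.~Razenshteyn. Adversarial examples from computational constraints. In \emph{ICML}, 2019.

\bibitem{CLW96} N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Transactions on Neural Networks}, 7(3), 1996.

\bibitem{CLMMPS15} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem{DKS19} Y.~Dagan, G.~Kur, and O.~Shamir. Space lower bounds for linear prediction in the streaming model. In \emph{COLT}, 2019.

\bibitem{DG22} C.~Daskalakis and N.~Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. In \emph{STOC}, 2022.

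\bibitem{DS01} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.

\bibitem{DKS17} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

\bibitem{DMM26} I.~Doron-Arad, I.~Mehalel, and E.~Mossel. Online realizable regression and applications for ReLU networks. In \emph{COLT}, 2026. arXiv:2602.19172.

\bibitem{DH24} R.~Dudeja and D.~Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Annals of Statistics}, 2024. arXiv:2204.07526.

\bibitem{GRT18} S.~Garg, R.~Raz, and A.~Tal. Extractor-based time-space lower bounds for learning. In \emph{STOC}, 2018.

\bibitem{MST27} Memory-sample tradeoffs in high-dimensional statistics. Preprint, arXiv:2612.42591.

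\bibitem{OAI26a} OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{OAI26b} OpenAI. Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{PR23} B.~Peng and A.~Rubinstein. Near optimal memory-regret tradeoff for online learning. In \emph{FOCS}, 2023.

\bibitem{RST15} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem{Raz16} R.~Raz. Fast learning requires good memory: a time-space lower bound for parity learning. In \emph{FOCS}, 2016.

\bibitem{Raz17} R.~Raz. A time-space lower bound for a large class of learning problems. In \emph{FOCS}, 2017.

\bibitem{Shamir14} O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In \emph{NeurIPS}, 2014.

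\bibitem{SSV19} V.~Sharan, A.~Sidford, and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. In \emph{STOC}, 2019.

\bibitem{WZZ23} D.~P. Woodruff, F.~Zhang, and S.~Zhou. Streaming algorithms for learning with experts: deterministic versus robust. arXiv:2303.01709, 2023.

\end{thebibliography}

\appendix

\section{Upper Bounds}\label{app:upper}

Consider a complete binary tree whose internal nodes carry an instance $x$ and a threshold $\tau$. A class $V$ \emph{$\alpha$-shatters} the tree if every branch has some $h\in V$ with $h(x)\ge\tau+\alpha$ at its right turns and $h(x)\le\tau-\alpha$ at its left turns. The sequential fat-shattering dimension $\fat_\alpha(V)$ is the largest depth of such a tree. For $\alpha\in(0,1]$,
\begin{equation}\label{eq:fat}
\fat_\alpha(\cH_{k,d})\le C\min\big\{k^2\alpha^{-2}\log^3(ek/\alpha),\ kd\log(ek/\alpha)\big\}.
\end{equation}
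The first bound is from \cite[Appendix C]{DMM26}. For the second, functions realizing different branches are $2\alpha$ apart in the sup norm, while discretizing the parameters gives an $(\alpha/2)$-cover of size $(Ck/\alpha)^{k(d+1)}$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\alpha_j=2^{-j}$, fix $J\ge0$, and put $\eps=\alpha_J$. The learner rounds $x_t$ to a point $\tilde x_t$ of an $\eps/(2k)$-net of $\cX$, and $y_t$ to a point $\tilde y_t$ of an $(\eps/2)$-net of $[-1,1]$. A rounded example takes $O(d\log(ek/\eps))$ bits. Since $h^\star$ is $k$-Lipschitz, $|h^\star(\tilde x_t)-\tilde y_t|\le\eps$.

The state is a list of rounded examples. Let $V\ni h^\star$ be the set of hypotheses that fit all of them within $\eps$. On receiving $x_t$, let $V_y=\{h\in V:|h(\tilde x_t)-y|\le\eps\}$, and define
\[
Y_{-1}=\{y\in[-1,1]:V_y\ne\emptyset\},\qquad
Y_j=\{y\in Y_{j-1}:\fat_{\alpha_j}(V_y)=\fat_{\alpha_j}(V)\}\quad(0\le j\le J).
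\]
Each $Y_j$ has diameter at most $4\alpha_j$. This is clear for $j=-1$. For $j\ge0$, suppose $y,y'\in Y_j$ were farther apart. Joining maximal shattered trees of $V_y$ and $V_{y'}$ under the root $(\tilde x_t,(y+y')/2)$ would give a tree of depth $\fat_{\alpha_j}(V)+1$ that $V$ shatters at scale $\alpha_j$, a contradiction.

The learner predicts a point of the last nonempty $Y_j$. Note that $\tilde y_t\in Y_{-1}$. If $\tilde y_t\in Y_J$, the error is at most $5\eps$, and the learner discards the example. Otherwise, let $j$ be the first index with $\tilde y_t\notin Y_j$. Both $\tilde y_t$ and $\hat y_t$ lie in $Y_{j-1}$, so the error is at most $9\alpha_j$. The learner stores the example, and $\fat_{\alpha_j}(V)$ decreases. Thus it stores at most $\sum_{j\le J}\fat_{\alpha_j}(\cH_{k,d})$ examples, and its loss is at most
\[
81\sum_{j=0}^J\alpha_j^2\fat_{\alpha_j}(\cH_{k,d})+25T\eps^2=O(k^2\log^4(kd))+25T\eps^2.
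\]
Here we used the first bound of \eqref{eq:fat} for $\alpha_j\ge d^{-1/2}$ and the second for smaller scales.

For the first claim, take $\eps=\Theta(T^{-1/2})$. By the second bound of \eqref{eq:fat}, the list has $O(kd\log^2(kT))$ entries. For the second claim, the first bound shows that $\widetilde O(k^2d/\eps^2)$ bits suffice. Take $\eps^2=\max\{1/T,\widetilde\Theta(k^2d/S)\}$, up to a constant factor, or always predict $0$ if this exceeds $1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For $k\ge2$, combine Theorems~\ref{thm:main} and~\ref{thm:upper}.

For one ReLU with weight $w$, predict $\hat y_t=\relu(v_t\cdot x_t)$, starting from $v_1=0$. By \cite[Appendix B]{DMM26}, the update $v_t\mapsto v_t-(\hat y_t-y_t)x_t$ decreases $\|v_t-w\|^2$ by at least $(\hat y_t-y_t)^2$. After each update, project onto the unit ball and round to a $(1/T)$-net of it. This increases $\|v_t-w\|^2$ by at most $5/T$. So $O(d\log T)$ bits give loss at most $6$.

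Conversely, let $w$ be uniform on $\{0,d^{-1/2}\}^d$, and let each $x_t$ be a uniformly random standard basis vector. A state of $d/2$ bits carries on average at most half a bit about a coordinate of $w$. By Fano's inequality, each round then has expected loss $\Omega(1/d)$. The total is $\Omega(T/d)=\Omega(d)$.
\end{proof}

\end{document}
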